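\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\bf\Large Market tallies against collusion:\\ the information needed to deter joint misreports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the public information needed for efficient trade grows with the number of traders who can misreport together. A market has $K$ seller qualities and $L$ buyer types, and reports are checked against a certified statistic of its composition. Fix $K$ and $L$, and let each side have at least $r$ traders. Detecting every change in composition that $r$ traders can produce takes on the order of $r^{K+L-2}$ announcements. If traders cannot make side payments, deterring them takes only $O(r)$, with balanced transfers and ex post individual rationality. The linear rate is optimal in every lemons market with at least as many buyers as sellers. With one buyer type, the worst-case number of announcements is exactly $r(K-1)+1$. In every market, a number of bits logarithmic in the numbers of traders and types deters coalitions of all sizes. With side payments, even disclosure of the full composition can fail.
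\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A check on aggregate reports invites collusion. A seller who overstates her quality disturbs the total, but an accomplice can restore it by understating hers. Two sellers can also exchange reports, in which case every total stays in place. An institution that relies on certified aggregates must therefore consider what groups of traders can do.

\citet{Vaccari2026} introduced such an institution. An independent source announces a statistic of market composition, called a tally, and trade is canceled if the reports disagree with it. With $K$ seller qualities and $L$ buyer types, $\max\{K,L\}$ announcements expose every individual lie. For coalitions of up to $r$ agents, he gives a tally with at most $(r+1)^{K+L-2}$ announcements that exposes every lie that alters the composition. He notes that exchanges of reports escape every tally, and he leaves open how much information strong or coalition-proof implementation requires.

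This paper takes up that question for coalitions that cannot make side payments. The main result is that the exponent $K+L-2$ can be replaced by one. In every market, at most
\[
        1+\bigl(r(K-1)+1\bigr)\binom{K+L}{K}
\]
announcements support efficient, budget-balanced, and individually rational trade with no profitable deviation by $r$ or fewer agents. Exchanges of reports are included, and no assumption is placed on costs or values. When each side has at least $r$ traders, some markets need $r(K-1)+1$ announcements under any transfer rule. With a single buyer type, that number is also sufficient.

The idea is to make the accomplice unwilling. Rank the qualities by cost. Reimburse each trading seller for her reported cost, and pay every seller, whether or not she trades, a small bonus proportional to her reported rank. A seller who understates her rank then loses, whatever the others report. The only lies that a group of sellers can agree on point upward, and one sum detects all of them. Buyers share what is left of the surplus, in a way that allows a short additional announcement to deter them too.

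Linear growth cannot be avoided under adverse selection. Suppose that some buyer values a good above its cost, but values a cheaper good below that same cost. In every such market with $n$ traders on each side, making truthful reporting a strong equilibrium takes $\log_2 n+O(1)$ bits. The full composition takes $(K+L-2)\log_2 n+O(1)$ bits.

The binomial factor above is large when there are many types. A second theorem avoids it. When values increase in both quality and buyer type, $rKL+1$ announcements suffice. For arbitrary values, with $N$ sellers and $M$ buyers, $O(\log(NMKL))$ bits deter coalitions of every size.

Two features of the construction cannot be dropped. If unmatched sellers must go unpaid, or if coalition members can pay one another, there are markets in which no tally works.

\subsection{Related literature}

The model and the question come from \citet{Vaccari2026}. His Appendix B.2 allows general transfers but considers individual deviations. His Appendix B.3 considers coalitions under the count-check mechanism, and characterizes the profitable exchanges of reports when that mechanism treats agents symmetrically. Here the tally and the transfers are chosen together. \citet{BoukourasKoufopoulos2017} implement first-best allocations as a unique equilibrium under single crossing when the exact type frequencies are known, and \citet{JacksonSonnenschein2007} impose quotas on reports across linked decisions. The present concern is how little of the realized frequencies must be certified.

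The solution concepts are strong equilibrium \citep{Aumann1959} and coalition-proof equilibrium \citep{BPW1987}, applied at each type profile. Without certified information, efficiency and immunity to coalitions are hard to reconcile \citep{GreenLaffont1979}, and immunity to bribes is very restrictive \citep{Schummer2000}. One extension below uses the familiar link between group incentives and the nonbossiness condition of \citet{SatterthwaiteSonnenschein1981}.

The counting arguments have counterparts in coding theory. On one side of the market, the compositions that share a value of a detecting tally form a multiset code in the sense of \citet{KovacevicTan2018}. It is classical that errors in a single direction can be detected by one sum \citep{Berger1961,Borden1982}, and \citet{Kovacevic2017} treats larger alphabets. I borrow that check. In coding, the direction of errors is a property of the channel. In a market it must be induced by transfers that respect the budget and participation constraints.

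The treatment of buyers uses supporting prices for assignment markets \citep{ShapleyShubik1971}, with revenue returned in equal shares as in fair division \citep{AlkanDemangeGale1991}. The count of extreme price vectors is due to \citet{BalinskiRussakoff1984}. A short proof of the version needed here is included.

\section{Model}

Each of $N$ sellers holds one good, and each of $M$ buyers wants at most one. Seller $i$ privately knows her quality $q_i\in\{0,\ldots,K-1\}$, and buyer $j$ privately knows her type $\theta_j\in\{0,\ldots,L-1\}$. A good of quality $q$ costs its seller $c(q)$ and is worth $v_\theta(q)$ to a buyer of type $\theta$. These are arbitrary real numbers, and $s_{\theta q}=v_\theta(q)-c(q)$ is the surplus of the pair. Qualities are labeled so that
\[
        c(0)\leq c(1)\leq\cdots\leq c(K-1).
\]
The market is \emph{ordered} if, in addition, $v_\theta(q)$ is nondecreasing in both $\theta$ and $q$. This is assumed only where stated.

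A profile $\omega$ lists the types of all agents, and every profile may occur. A matching $x$ yields surplus $W(x\mid\omega)=\sum_{(i,j)\in x}s_{\theta_jq_i}$. It is \emph{efficient} if it attains the maximum $W^*(\omega)\geq0$. A seller's payoff is the transfer she receives, less her cost if she trades. A buyer's payoff is the transfer she receives, plus her value for the good she obtains, if any. All trade takes place at once.

\subsection{Tallies, mechanisms, and coalitions}

The \emph{census} $C(\omega)$ counts the sellers of each quality and the buyers of each type. It determines $W^*(\omega)$. A \emph{tally} is a function $\phi$ of the census. Its values are the \emph{announcements}, and its length in bits is the binary logarithm of their number.

\begin{definition}
A \textbf{tally mechanism} consists of a tally $\phi$ and, for each profile $\omega$, an efficient matching $x(\omega)$ with transfers that sum to zero and give every agent a nonnegative payoff at $\omega$.
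\end{definition}

The true value $\phi(C(\omega))$ is announced, and agents then report a profile $\hat\omega$. If $\phi(C(\hat\omega))=\phi(C(\omega))$, the report is \emph{accepted} and the outcome for $\hat\omega$ is carried out. Otherwise there is no trade and there are no transfers.

It is convenient to describe transfers through the payoff $U_h(\omega)$ that each agent $h$ receives when $\omega$ is both true and reported. Call this her \emph{nominal payoff}. Budget balance and individual rationality say exactly that nominal payoffs are nonnegative and sum to $W^*(\omega)$. If $\hat\omega$ is accepted at $\omega$, an unmatched agent receives her nominal payoff. A pair $(i,j)\in x(\hat\omega)$ receives
\begin{equation}
        U_i(\hat\omega)+c(\hat q_i)-c(q_i)
        \qquad\text{and}\qquad
        U_j(\hat\omega)+v_{\theta_j}(q_i)-v_{\hat\theta_j}(\hat q_i).
        \label{eq:payoffs}
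\end{equation}

\begin{definition}
A \textbf{deviation} by a coalition $G$ at $\omega$ is a report profile that agrees with $\omega$ outside $G$. It is \textbf{profitable} if, compared with truthful reporting, no member of $G$ is worse off and some member is better off. A tally mechanism is \textbf{$r$-strong} if no coalition of at most $r$ agents has a profitable deviation at any profile. The least number of announcements used by an $r$-strong tally mechanism is denoted by $\kappa_r$.
\end{definition}

A coalition may contain both sellers and buyers, and some of its members may report truthfully. Its members are allowed to know the whole profile, but they cannot pay one another. For $r=N+M$, truthful reporting is a strong equilibrium at every profile.

A rejected deviation gives everyone zero and is never profitable. Treating rejected reports in any other way could only add profitable deviations. Thus $\kappa_r$ is the minimum over all deterministic direct mechanisms, and $\kappa_1$ is the quantity studied in \citet[Appendix B.2]{Vaccari2026}.

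The benchmark is detection. A tally is \emph{$r$-separating} if it rejects every deviation by at most $r$ agents that changes the census. Suppose that $N,M\geq r$, and vary the types of $\lceil r/2\rceil$ sellers and $\lfloor r/2\rfloor$ buyers while holding the others fixed. An $r$-separating tally must distinguish all of the resulting
\[
        \binom{\lceil r/2\rceil+K-1}{K-1}\binom{\lfloor r/2\rfloor+L-1}{L-1}
\]
censuses. For fixed $K$ and $L$, Vaccari's bound $(r+1)^{K+L-2}$ therefore has the right order for detection. Any improvement in the exponent must come from incentives.

\section{Analysis}

\subsection{Bonus mechanisms}

Throughout, let
\[
        R_r=\min\{r,N\}(K-1)+1,
\]
and let $\Omega_+$ be the set of profiles with $W^*(\omega)>0$.

The construction starts from an auxiliary tally $\psi$, defined on the censuses with positive surplus. Each value of $\psi$ specifies a vector $b\in\mathbb R_+^L$ of \emph{base payoffs}, one for each buyer type. The only requirement is that the \emph{residual}
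\begin{equation}
        \Pi(\omega)=W^*(\omega)-\sum_j b_{\theta_j}
        \label{eq:residual}
\end{equation}
be positive on $\Omega_+$, where $b$ is the vector specified by $\psi(C(\omega))$. Given $\psi$ and a selection of efficient matchings, the \emph{bonus mechanism} operates as follows.

\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=2em]
\item If $W^*(\omega)=0$, a special symbol $\bot$ is announced. After this announcement there is no trade and there are no transfers;

\item Otherwise, the announcement is the pair
\[
        \Bigl(\ \sum_i q_i \bmod R_r,\ \ \psi(C(\omega))\ \Bigr);
\]

\item On $\Omega_+$, the nominal payoffs of seller $i$ and buyer $j$ are
\[
        U_i(\omega)=\varepsilon q_i
        \qquad\text{and}\qquad
        U_j(\omega)=b_{\theta_j}+\frac{\Pi(\omega)-\varepsilon\sum_i q_i}{M}.
\]
\end{enumerate}
These payoffs sum to $W^*(\omega)$. There are finitely many profiles, so one $\varepsilon>0$ can be fixed that makes all of them nonnegative.

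Consider an accepted report $\hat\omega$ in which the sellers are truthful. Let $\hat a_j$ be the quality that buyer $j$ receives, with $\hat a_j=\varnothing$ and $v_\theta(\varnothing)=0$ if she is unmatched. Her \emph{direct gain} is
\begin{equation}
        g_j=\bigl[v_{\theta_j}(\hat a_j)-b_{\theta_j}\bigr]-\bigl[v_{\hat\theta_j}(\hat a_j)-b_{\hat\theta_j}\bigr].
        \label{eq:gain}
\end{equation}
This is the change in her payoff apart from the change in her share of the residual. It is zero if she is truthful.

\begin{lemma}
\label{lem:bonus}
In a bonus mechanism, let $\hat\omega$ be a profitable deviation at $\omega$ by at most $r$ agents. Then $\omega,\hat\omega\in\Omega_+$, the report is accepted, and
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item every seller reports truthfully;
\item some buyer $j$ has $0<g_j\leq\Pi(\omega)-\Pi(\hat\omega)$.
\end{enumerate}
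\end{lemma}

Part (i) holds because no seller agrees to report a lower rank, and the sum reveals any increase. Part (ii) uses efficiency. A lie cannot raise true surplus, so a group of buyers can gain only at the expense of the other buyers. Those buyers lose only if the residual falls. Since the group also shares in the residual, each of its members then needs a positive direct gain.

The lemma suggests two ways to complete the construction. The auxiliary tally can specify base payoffs under which direct gains are never positive. Alternatively, it can ensure that positive direct gains are large, and announce the residual accurately enough to reveal them. The next subsection takes the first route, and Section~\ref{sec:many} takes the second.

\subsection{Deterrence with linearly many announcements}

\begin{theorem}
\label{thm:linear}
Let $r\geq1$. Then,
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
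\item In every market,
\[
        \kappa_r\leq 1+R_r\binom{K+L}{K};
\]
\item In every market with one buyer type, $\kappa_r\leq R_r$;
\item For all $K,L,N$ and all $M\geq\min\{r,N\}$, the ordered market
\begin{equation}
        c(q)=q,\qquad v_\theta(q)=q+\frac{(q+1)(\theta+1)}{2NKL}
        \label{eq:hard}
\end{equation}
has $\kappa_r\geq R_r$.
\end{enumerate}
\end{theorem}

Hence, when $N,M\geq r$, the worst-case value of $\kappa_r$ is exactly $r(K-1)+1$ for $L=1$. It is $\Theta(r)$ for all fixed $K\geq2$ and $L\geq1$.

In part (i), the base payoffs are the buyers' payoffs at supporting prices, computed after a small tax on each trade. The tax finances the sellers' bonuses. At supporting prices no buyer prefers another buyer's purchase, so no direct gain is positive. Prices can always be chosen from a list of at most $\binom{K+L}{K}$ vectors, however large the market. Part (ii) refines the ranking of sellers so that $\bot$ costs no extra announcement.

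For the lower bound, raise the qualities of $\min\{r,N\}$ sellers one step at a time, from the lowest to the highest. This produces a chain of $R_r$ profiles. In market \eqref{eq:hard}, one step in cost exceeds the entire surplus. If two profiles in the chain shared an announcement, the sellers who differ between them would all gain by reporting the higher one.

\subsection{Lemons markets}

The surplus per trade in \eqref{eq:hard} shrinks as the market grows. That feature is used only to obtain the exact constant. Linear growth also occurs with fixed costs and values.

\begin{definition}
A market is a \textbf{lemons market} if there are a buyer type $\theta$ and qualities $q,q'$ such that
\[
        c(q)<c(q')\qquad\text{and}\qquad v_\theta(q)<c(q')<v_\theta(q').
\]
\end{definition}

This is the configuration in \citet{Akerlof1970}. The better good is worth trading, but any price that its owner accepts exceeds the value of the worse good.

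\begin{proposition}
\label{prop:lemons}
Fix the costs and values of a lemons market. There is a constant $\beta\in(0,1)$, depending only on them, such that
\[
        \kappa_r\geq 1+\min\{r,\lfloor\beta N\rfloor\}
\]
for all $r\geq1$ and all $M\geq N$.
\end{proposition}

When few sellers own the better good, the surplus is too small to give nearly every other seller what she would earn by imitating them. The sellers who receive less can form a coalition. The tally must therefore reveal how many of them have joined it.

\begin{corollary}
\label{cor:bits}
Fix the costs and values of a lemons market. Uniformly over $r\geq1$ and $M\geq N$,
\[
        \kappa_r=\Theta(\min\{r,N\}).
\]
In particular, if $N=M=n$, the shortest tally that makes truthful reporting a strong equilibrium has $\log_2n+O(1)$ bits. The census has $(K+L-2)\log_2n+O(1)$ bits.
\end{corollary}

Up to a constant, protection against all coalitions takes as many bits as publishing one of the type counts.

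\subsection{Markets with many types}
\label{sec:many}

When $K$ and $L$ are both large, the list of supporting prices can be exponentially long. The next result gives tallies that do not announce prices.

\begin{theorem}
\label{thm:poly}
Let $r\geq1$. Then,
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item In every market,
\[
        \kappa_r\leq 1+4R_r\,K(K+1)L^2M\,(2+\log_2M).
\]
Thus $O(\log(2NMKL))$ bits make truthful reporting a strong equilibrium, with an absolute implied constant;
\item In every ordered market,
\[
        \kappa_r\leq 1+\min\{K,L\}\bigl(r(\max\{K,L\}-1)+1\bigr)\leq rKL+1.
\]
\end{enumerate}
\end{theorem}

The difficulty in part (i) is that values may be arbitrarily close to one another. A lie can then move the residual by too little to appear in a short announcement. Base payoffs remove this possibility. They can be chosen so that the direct gain from every lie is bounded away from zero, relative to total surplus. By Lemma~\ref{lem:bonus}, a profitable deviation must then cause a visible fall in the residual.

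Part (ii) pays bonuses on both sides. Sellers are rewarded for high reports and buyers for low ones, so that a single sum can check both. The rest of the surplus goes to the agents with the most extreme type on one side. That type is announced, and an agent who retreats from it forfeits her share.

To illustrate, let $N=M=K=L=n$. The census then has $4n-O(\log n)$ bits, and a tally that detects every change of census must reveal all of them. By Theorems~\ref{thm:linear}(iii) and~\ref{thm:poly}(i), deterring every coalition takes $\Theta(\log n)$ bits in the worst case.

\section{Discussion and extensions}

The bounds do not hinge on the treatment of indifferent coalition members. The upper bounds allow such members to take part, while the deviations behind Theorem~\ref{thm:linear}(iii) and Proposition~\ref{prop:lemons} benefit every member strictly. Appendix~\ref{app:cp} shows that Theorem~\ref{thm:linear} also holds for coalition-proof equilibrium. The lower bounds do rely on the ex post formulation, which requires incentives to hold at every profile.

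The bonus mechanism pays sellers who do not trade, unlike the count-check mechanism. These payments can be arbitrarily small, but in general they cannot be zero. Appendix~\ref{app:unmatched} gives a market in which, without them, two sellers defeat every tally mechanism.

Side payments would let a seller compensate her accomplice for a lost bonus. Appendix~\ref{app:side} shows that no other design avoids the problem. Against cartels of sellers, the requirement can return to the order of detection. Against coalitions drawn from both sides, the full census may be insufficient.

The bounds in Theorem~\ref{thm:linear}(i) and (iii) differ by a factor that depends on $K$ and $L$. Appendix~\ref{app:buyers} shows that some dependence on $L$ is necessary, already for $r=2$. I do not determine the exact worst case for general $L$. Nor do I know whether a bound linear in $r$, polynomial in $K$ and $L$, and independent of market size holds outside ordered markets. Finally, the results concern the truthful equilibrium and do not exclude other equilibria.

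\section{Conclusion}

Without side payments, deterring collusion can take far less public information than detecting it. Transfers can ensure that the only lies on which sellers agree point in the same direction, and one sum exposes those lies. For fixed sets of types, the number of announcements then grows at most linearly with coalition size. Adverse selection prevents any slower rate, because owners of poor goods must be stopped from claiming good ones in whatever numbers they choose to do so.

\newpage
\appendix

\section{Proofs}

\subsection{Bonus mechanisms}

\begin{proof}[Proof of Lemma~\ref{lem:bonus}]
A profitable deviation must be accepted, and no deviation is profitable after $\bot$. Hence $\omega,\hat\omega\in\Omega_+$, and the two profiles have the same base payoffs $b$.

Suppose that $\hat q_i<q_i$ for some seller $i$. She belongs to the coalition, and $c(\hat q_i)\leq c(q_i)$. By \eqref{eq:payoffs}, she receives at most $\varepsilon\hat q_i<\varepsilon q_i$, which contradicts profitability. Thus $\hat q_i\geq q_i$ for all $i$. At most $\min\{r,N\}$ sellers lie, so
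\[
        0\leq\sum_i(\hat q_i-q_i)\leq R_r-1.
\]
Acceptance makes this sum a multiple of $R_r$. It is therefore zero, which proves (i). Every seller's payoff is unchanged.

Let $D=\Pi(\omega)-\Pi(\hat\omega)$. By \eqref{eq:payoffs} and \eqref{eq:gain}, the payoff of each buyer $j$ changes by $g_j-D/M$. Transfers are balanced, so the changes in all payoffs sum to the change in true surplus. Hence
\begin{equation}
        \sum_jg_j-D=W(x(\hat\omega)\mid\omega)-W^*(\omega)\leq0.
        \label{eq:account}
\end{equation}
Let $B$ be the set of buyers in the coalition. No member of $B$ loses, some member of $B$ gains, and $g_j=0$ outside $B$. Therefore
\[
        0<\sum_{j\in B}\Bigl(g_j-\frac DM\Bigr)\leq\Bigl(1-\frac{|B|}M\Bigr)D,
\]
so $D>0$. Every $j\in B$ then has $g_j\geq D/M>0$. By \eqref{eq:account}, each of these positive numbers is at most $D$.
\end{proof}

\subsection{Linear bounds}

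The first lemma is a form of the bound of \citet{BalinskiRussakoff1984}.

\begin{lemma}
\label{lem:vertices}
For any real numbers $w_{\theta q}$, the vertices of
\[
        \mathcal P=\bigl\{(b,\rho)\in\mathbb R_+^L\times\mathbb R_+^K \;:\; b_\theta+\rho_q\geq w_{\theta q}\text{ for all }\theta,q\bigr\}
\]
have at most $\binom{K+L}{K}$ distinct components $b$.
\end{lemma}

\begin{proof}
Add a dummy type $\theta_*$ and a dummy quality $q_*$. Set $b_{\theta_*}=\rho_{q_*}=0$, and set $w=0$ on every pair containing a dummy. All constraints, including nonnegativity, now have the form $b_\theta+\rho_q\geq w_{\theta q}$.

Fix a vertex, and join $\theta$ to $q$ whenever their constraint binds. The dummies are joined to each other. The graph is connected. Otherwise, on a component containing neither dummy, one could add $t$ to each $b_\theta$ and subtract $t$ from each $\rho_q$, and remain in $\mathcal P$ for small $t$ of either sign.

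Choose a spanning tree, and let $e_q$ be the degree of quality $q$ in the tree, minus one. The tree has $K+L+1$ edges. Thus $e$ consists of $K+1$ nonnegative integers summing to $L$, and there are $\binom{K+L}{K}$ such vectors. It remains to show that $e$ determines $b$.

For a type $\theta$, possibly the dummy, consider the maps $\mu$ from the other $L$ types to the $K+1$ qualities that use each $q$ exactly $e_q$ times. Let $V(e,\theta)$ be the largest value of $\sum_{\theta'\neq\theta}w_{\theta'\mu(\theta')}$ among these maps. The constraints give
\[
        V(e,\theta)\leq\sum_{\theta'\neq\theta}b_{\theta'}+\sum_qe_q\rho_q.
\]
Root the tree at $\theta$ and map every other type to its parent. Each quality $q$ has $e_q$ children and each tree edge binds, so this map attains equality. Subtracting the equality for $\theta$ from that for $\theta_*$ gives $b_\theta=V(e,\theta_*)-V(e,\theta)$.
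\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Part (i).} There are finitely many profiles and matchings. Choose $\delta>0$ so small that, at every $\omega$, each maximizer of $W(x\mid\omega)-\delta|x|$ is efficient. Let $x(\omega)$ be such a maximizer.

Write $n_q$ and $m_\theta$ for the counts in the census, and put $w_{\theta q}=s_{\theta q}-\delta$. Consider the linear program
\[
        \max_{y\geq0}\ \sum_{\theta,q}w_{\theta q}y_{\theta q}
        \quad\text{subject to}\quad
        \sum_qy_{\theta q}\leq m_\theta,\qquad\sum_\theta y_{\theta q}\leq n_q.
\]
This is a transportation problem and has an integer solution. The numbers of pairs of each kind in $x(\omega)$ therefore solve it. Its dual minimizes $\sum_\theta m_\theta b_\theta+\sum_qn_q\rho_q$ over the polyhedron $\mathcal P$ of Lemma~\ref{lem:vertices}, which does not depend on the census. Since $\mathcal P$ contains no line, the minimum is attained at a vertex. For each census with positive surplus, fix an optimal vertex $(b,\rho)$ and let $\psi$ announce $b$.

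By complementary slackness,
\begin{equation}
        b_{\theta_j}+\rho_{q_i}=s_{\theta_jq_i}-\delta\ \text{ if }(i,j)\in x(\omega),
        \qquad
        b_{\theta_j}=0\ \text{ if $j$ is unmatched}.
        \label{eq:cs}
\end{equation}
On $\Omega_+$ the matching is nonempty, so $\Pi(\omega)\geq\delta|x(\omega)|>0$. The bonus mechanism is well defined. By Lemma~\ref{lem:vertices}, it uses at most $1+R_r\binom{K+L}{K}$ announcements.

Suppose that $\hat\omega$ is a profitable deviation by at most $r$ agents. By Lemma~\ref{lem:bonus}, the sellers are truthful. Let $(b,\rho)$ be the vertex chosen for $C(\hat\omega)$, and apply \eqref{eq:cs} at $\hat\omega$. If buyer $j$ is unmatched, then $b_{\hat\theta_j}=0$ and $g_j=-b_{\theta_j}\leq0$. If she receives quality $q$, then
\[
        v_{\hat\theta_j}(q)-b_{\hat\theta_j}=c(q)+\delta+\rho_q\geq v_{\theta_j}(q)-b_{\theta_j},
\]
because $(b,\rho)\in\mathcal P$. Again $g_j\leq0$. This contradicts Lemma~\ref{lem:bonus}(ii).

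\medskip\noindent
\emph{Part (ii).} Write $s_q$ for the surplus of quality $q$, and call $q$ \emph{active} if $s_q>0$. Label qualities of equal cost in nondecreasing order of surplus. Put $a=\min\{r,N\}$.

Suppose first that every $q\geq1$ is active. Announce $\sum_iq_i\bmod R_r$ at every census. Give seller $i$ the nominal payoff $\varepsilon q_i$, and divide the rest of the surplus equally among buyers. This is feasible for small $\varepsilon>0$, since $\sum_iq_i>0$ implies $W^*>0$. The argument for Lemma~\ref{lem:bonus}(i) shows that the sellers are truthful in any profitable deviation. Buyers have only one possible report, so no such deviation exists.

Suppose next that some $q\geq1$ is inactive. Let $h(q)$ be the number of active qualities in $\{1,\ldots,q\}$, so that $0\leq h(q)\leq K-2$. If $W^*=0$, announce $\bot$ and make no trades or transfers. Otherwise announce
\[
        \sum_ih(q_i)\bmod\bigl(a(K-2)+1\bigr).
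\]
This takes at most $a(K-2)+2\leq R_r$ announcements. On $\Omega_+$, select an efficient matching in which only active qualities trade. Give seller $i$ the nominal payoff $\varepsilon h(q_i)$, for small $\varepsilon>0$, and divide the rest equally among buyers.

Consider an accepted deviation at $\omega\in\Omega_+$, by at most $r$ agents, that leaves no member worse off. A seller with $h(\hat q_i)<h(q_i)$ has $\hat q_i<q_i$ and would lose. Thus $h(\hat q_i)\geq h(q_i)$ for all $i$. The total increase is at most $a(K-2)$, so acceptance forces $h(\hat q_i)=h(q_i)$ for all $i$.

Suppose that a seller $i$ who lies is matched at $\hat\omega$. Then $\hat q_i$ is active, so $\hat q_i>q_i$ would give $h(\hat q_i)>h(q_i)$. Hence $\hat q_i<q_i$, and $h(\hat q_i)=h(q_i)$ implies that $q_i$ is inactive. By the labeling of ties, $c(\hat q_i)<c(q_i)$. She would lose by \eqref{eq:payoffs}, a contradiction.

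All matched sellers are therefore truthful, and every agent receives her nominal payoff. The sellers' payoffs are unchanged. Moreover, $W^*(\hat\omega)=W(x(\hat\omega)\mid\omega)\leq W^*(\omega)$, so no buyer gains. The deviation is not profitable.

\medskip\noindent
\emph{Part (iii).} In market \eqref{eq:hard}, each trade yields surplus at most $1/(2N)$. Every nominal payoff is therefore in $[0,1/2]$.

Put $a=\min\{r,N\}$. Let $A$ be the set of profiles in which all buyers have type $0$ and all sellers other than $1,\ldots,a$ have quality $0$. At a profile in $A$, every efficient matching includes every seller of positive quality. If one were left out, fewer than $a\leq M$ buyers would hold goods of positive quality. Some buyer would be unmatched or would hold quality $0$, and giving her the omitted good would raise surplus.

Start with all qualities equal to $0$, and raise the quality of one of the first $a$ sellers by one at each step until all of them reach $K-1$. This gives $R_r$ profiles in $A$. Suppose that two of them share an announcement, with $\omega$ the earlier and $\hat\omega$ the later. The at most $a$ sellers whose qualities differ can report $\hat\omega$ at $\omega$. The report is accepted, and each of them trades. By \eqref{eq:payoffs}, each receives at least $\hat q_i-q_i\geq1>1/2$. An $r$-strong mechanism must therefore give these $R_r$ profiles distinct announcements.
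\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lemons}]
Take $\theta,q,q'$ from the definition of a lemons market. Put
\[
        \Delta=c(q')-c(q),\qquad s=\max\{0,s_{\theta q}\},\qquad s'=s_{\theta q'},\qquad\beta=\frac{\Delta-s}{\Delta+s'}.
\]
Then $0\leq s<\Delta$ and $s'>0$, so $\beta\in(0,1)$. Let $t=\min\{r,\lfloor\beta N\rfloor\}$. For $0\leq k\leq t$, let $C_k$ be the census with $k$ sellers of quality $q'$, $N-k$ sellers of quality $q$, and only buyers of type $\theta$.

Suppose that $C_k$ and $C_{k'}$ share an announcement, where $k<k'\leq t$. At a profile $\omega$ with census $C_k$,
\[
        W^*(\omega)\leq Ns+ts'\leq(N-t)\Delta,
\]
where the second inequality is equivalent to $t\leq\beta N$. Nominal payoffs are nonnegative and sum to $W^*(\omega)$. At least $t$ sellers therefore receive less than $\Delta$, and at least $t-k\geq k'-k$ of them have quality $q$.

Let $k'-k$ of these sellers report $q'$. The reported census is $C_{k'}$, so the report is accepted. Since $M\geq N$ and $s'>0$, every seller who reports $q'$ trades. By \eqref{eq:payoffs}, each deviator receives at least $\Delta$ and strictly gains. An $r$-strong mechanism must therefore distinguish $C_0,\ldots,C_t$.
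\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
Proposition~\ref{prop:lemons} gives $\kappa_r\geq\beta\min\{r,N\}$, and Theorem~\ref{thm:linear}(i) gives the matching upper bound. For the second statement, take $r=2n$. The number of censuses is $\binom{n+K-1}{K-1}\binom{n+L-1}{L-1}=\Theta(n^{K+L-2})$.
\end{proof}

\subsection{Many types}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Part (i).} For $\omega\in\Omega_+$, let $\sigma$ be the integer power of two with $\sigma\leq W^*(\omega)<2\sigma$. If $s$ is the largest surplus of a pair in an efficient matching, then $0<s\leq W^*(\omega)\leq Ms$. There are at most $KL$ possibilities for $s$. Hence $\sigma$ takes at most $KL(2+\log_2M)$ values.

For each such $\sigma$, put
\[
        \gamma=\frac{\sigma}{2M(K+1)L}.
\]
Choose $b\in[0,\sigma/M)^L$, depending only on $\sigma$, such that
\begin{equation}
        \bigl|\,[v_\theta(a)-b_\theta]-[v_{\theta'}(a)-b_{\theta'}]\,\bigr|\geq\gamma
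        \label{eq:gap}
\end{equation}
for all $\theta\neq\theta'$ and all $a\in\{0,\ldots,K-1\}\cup\{\varnothing\}$. This can be done one coordinate at a time. The earlier coordinates exclude at most $(K+1)(L-1)$ intervals of length $2\gamma$, and their total length is less than $\sigma/M$.

With these base payoffs, $\sum_jb_{\theta_j}<\sigma$. Thus $0<\Pi(\omega)<2\sigma$. Define
\[
        \psi(C(\omega))=\bigl(\sigma,\ \lfloor\Pi(\omega)/\gamma\rfloor\bigr).
\]
Both entries depend only on the census. For each $\sigma$, the second takes at most $2\sigma/\gamma=4M(K+1)L$ values. The bonus mechanism, with any selection of efficient matchings, therefore uses at most the stated number of announcements.

Suppose that $\hat\omega$ is a profitable deviation at $\omega$ by at most $r$ agents. It is accepted, so the two profiles have the same $\sigma$, $\gamma$, and $b$, and $|\Pi(\omega)-\Pi(\hat\omega)|<\gamma$. Lemma~\ref{lem:bonus} gives a buyer with $0<g_j<\gamma$. But $g_j=0$ if she is truthful, and $|g_j|\geq\gamma$ by \eqref{eq:gap} if she is not. This is a contradiction. The statement about bits follows from $R_r\leq NK$.

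\medskip\noindent
\emph{Part (ii).} Give seller $i$ the \emph{score} $q_i$ and buyer $j$ the score $L-1-\theta_j$. Designate the sellers if $K\leq L$, and the buyers otherwise. Let $S(\omega)$ be the sum of all scores, and let $t(\omega)$ be the highest score on the designated side. Put $T=r(\max\{K,L\}-1)+1$.

If $W^*(\omega)=0$, announce $\bot$ and make no trades or transfers. Otherwise announce $(t(\omega),\,S(\omega)\bmod T)$. This takes at most $1+\min\{K,L\}\,T$ announcements. On $\Omega_+$, each agent's nominal payoff is $\varepsilon$ times her score. In addition, the agents on the designated side with score $t(\omega)$ share $W^*(\omega)-\varepsilon S(\omega)$ equally. This amount is nonnegative for small $\varepsilon>0$.

Consider an accepted deviation $\hat\omega$ at $\omega\in\Omega_+$, by at most $r$ agents, that leaves no member worse off. An agent who reports less than her true score receives no share. Indeed, if she is on the designated side, her reported score is below $t(\omega)=t(\hat\omega)$. Her nominal payoff is therefore strictly less than her truthful payoff.

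If such an agent is a seller, then $c(\hat q_i)\leq c(q_i)$, so she receives at most her nominal payoff and loses. Hence $\hat q_i\geq q_i$ for every seller. If she is a buyer, then $\hat\theta_j>\theta_j$. Because the market is ordered, $v_{\theta_j}(q_i)\leq v_{\hat\theta_j}(\hat q_i)$ for every seller $i$. By \eqref{eq:payoffs}, she too would lose.

Thus no score falls, and $0\leq S(\hat\omega)-S(\omega)\leq T-1$. Acceptance forces $S(\hat\omega)=S(\omega)$, and so $\hat\omega=\omega$.
\end{proof}

\section{Extensions}

\subsection{Self-enforcing deviations}
\label{app:cp}

In the definition of \citet{BPW1987}, a strategy profile is \emph{self-enforcing} if, for every proper coalition, its restriction is coalition-proof in the game induced on that coalition. It is \emph{coalition-proof} if it is self-enforcing and no other self-enforcing profile is strictly better for all players. In a one-player game, both terms mean optimal. A profile from which no coalition can make all its members strictly better off is coalition-proof. The upper bounds above, with $r=N+M$, therefore apply to coalition-proof implementation. So does the lower bound in Theorem~\ref{thm:linear}.

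\begin{proposition}
In market \eqref{eq:hard} with $M\geq N$, a tally mechanism in which truthful reporting is coalition-proof at every profile uses at least $N(K-1)+1$ announcements.
\end{proposition}

\begin{proof}
Suppose that it uses fewer. The proof of Theorem~\ref{thm:linear}(iii), with $a=N$, gives a profile $\omega\in A$ and a different accepted report in $A$ whose qualities are all at least the true ones. Among such reports, choose $\hat\omega$ with the largest sum of qualities. Let $G$ be the set of sellers who lie. Each $i\in G$ receives at least $\hat q_i-q_i\geq1$ and strictly gains.

Suppose that some members of $G$ deviate further, to $\tilde\omega\neq\hat\omega$. If $\tilde\omega$ is rejected, they all lose. If it is accepted, the choice of $\hat\omega$ implies that one of them has $\tilde q_i<\hat q_i$. She receives at most
\[
        \tfrac12+\max\{0,\tilde q_i-q_i\}\leq\hat q_i-q_i-\tfrac12,
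\]
and loses. Hence $\hat\omega$ is self-enforcing in the game induced on $G$, and all members of $G$ strictly prefer it to the truth. Since $G$ contains no buyer, it is a proper coalition. Truthful reporting is not coalition-proof at $\omega$.
\end{proof}

\subsection{Payments to unmatched sellers}
\label{app:unmatched}

\begin{proposition}
There is a market in which no tally mechanism that gives zero transfers to unmatched sellers is $2$-strong, even if the tally reveals the census.
\end{proposition}

\begin{proof}
Let $N=3$, $M=L=1$, and $K=2$, with $c(0)=v(0)=0$, $c(1)=1$, and $v(1)=2$. Let $\omega^i$ be the profile in which seller $i$ has quality $0$ and the other two have quality $1$. These three profiles have the same census. At $\omega^i$, one seller of quality $1$ trades. Call the other $\ell(i)$, so that $\ell(i)\neq i$.

At $\omega^i$, sellers $i$ and $\ell(i)$ both receive zero. If they exchange reports, the profile $\omega^{\ell(i)}$ is accepted, and $\ell(i)$ again receives zero. Seller $i$ receives at least $1$ if she is matched. In a $2$-strong mechanism she must be unmatched, which means that $\ell(\ell(i))=i$. The map $\ell$ then divides three sellers into pairs, which is impossible.
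\end{proof}

\subsection{Side payments}
\label{app:side}

With side payments, a coalition deviates whenever it can raise the sum of its members' payoffs.

\begin{proposition}
Let $L=1$. Then,
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item For all $K$ and all $M\geq N\geq r$, there is a market in which at least $\binom{r+K-1}{K-1}$ announcements are needed to prevent every group of at most $r$ sellers from raising its total payoff;
\item There is a market with $N=M=K=2$ in which, under every tally mechanism, two sellers and one buyer can raise their total payoff at some profile.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $c(q)=(N+1)^q$ and $v(q)=c(q)+1/(2N)$. Every seller trades at every profile, and $W^*=1/2$. Vary the qualities of $r$ sellers, holding the others fixed. This gives $\binom{r+K-1}{K-1}$ censuses. By the uniqueness of expansions in base $N+1$, the total costs of these $r$ sellers are distinct integers across the censuses. Suppose that two of the censuses share an announcement. At the one with lower total cost, the group can report the other. By \eqref{eq:payoffs}, it then receives at least $1>W^*$ in total.

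For (ii), use market \eqref{eq:hard}. Let the true qualities be $(1,0)$, and let the sellers report $(0,1)$. The census is unchanged, so the report is accepted. Both goods trade, and the four payoffs sum to $W^*$. The buyer matched with the second seller receives at most $\frac12+v(0)-v(1)<0$. The other three agents therefore receive more than $W^*$ in total, which exceeds their truthful total.
\end{proof}

For fixed $K$, the bound in (i) has the same order as the $(r+1)^{K-1}$ announcements that suffice for detection when $L=1$.

\subsection{The number of buyer types}
\label{app:buyers}

\begin{proposition}
Let $N=K=1$ and $M=2$, with cost zero and buyer values $1,\ldots,L$. Then $\kappa_2\to\infty$ as $L\to\infty$, although $R_2=1$.
\end{proposition}

\begin{proof}
Fix $k$, and suppose that a $2$-strong mechanism uses at most $k$ announcements. Color each pair of distinct values by the announcement of the corresponding census. If $L$ is large enough, Ramsey's theorem gives six values $w_1<\cdots<w_6$ all of whose pairs have the same color. Restrict attention to profiles with two distinct values from this set. All of them are accepted at one another, and the buyer with the higher report obtains the good.

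Take two such profiles that differ in one buyer's value and have the same winner. That buyer's transfer is the same at both, since otherwise she would lie at one of them. She is therefore indifferent between the two reports. Every other agent's transfer must then also be the same, since otherwise she and that agent would have a profitable deviation at one of the two profiles.

Every profile $(w_i,w_j)$ with $i>j$ is linked in this way to $(w_6,w_j)$ and then to $(w_6,w_1)$. Transfers are therefore constant on the profiles at which buyer~1 wins. By symmetry, they are constant on those at which she loses. Let $\pi$ be her transfer when losing minus her transfer when winning. At $(w_3,w_2)$ she could report $w_1$, so $w_3\geq\pi$. At $(w_4,w_5)$ she could report $w_6$, so $w_4\leq\pi$. This contradicts $w_3<w_4$.
\end{proof}

\clearpage
\end{document}
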